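\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\order}{\mathcal{O}}
\DeclareMathOperator{\opt}{OPT}

\begin{document}

\title{A double-or-nothing proof of the linear-time $4$-approximation for the preordering problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Irmai, Moeller and Andres show that the maximum value preordering problem has a deterministic linear-time $4$-approximation.
We prove this theorem from a single inequality, $2\max\{a,b\} \geq a+b$.
At each node, we compare the weight of the entering arcs with that of the leaving arcs, discard the lighter side and double the other.
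The total weight never decreases, the surviving arcs are transitive, and each of them is doubled exactly twice.
The proof involves neither probabilities nor cuts.
We also give a short, self-contained proof of their second result, that the odd closed walk inequalities of simple cycles define facets of the preorder polytope.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Some ties in a social network are mutual, and others go one way.
A preorder, i.e., a reflexive and transitive relation, can express both kinds:
It groups the accounts into clusters and orders these clusters partially.
Fitting a preorder to data leads to the following problem:

\begin{definition}[\citealp{wakabayashi1998}]
\label{def:problem}
An instance of the \emph{preordering problem} is a finite set $V$ together with a value $c_{ij} \in \R$ for each ordered pair of distinct $i,j \in V$.
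The value of a preorder $\lesssim$ on $V$ is $\sum_{i \neq j,\; i \lesssim j} c_{ij}$, and a preorder of maximum value is sought.
\end{definition}

The main algorithmic theorem of \citet{irmai2025} states that a quarter of the maximum value can be attained deterministically in time $\order(|V|^2)$, which is linear in the size of the input.

In this article, we give a simpler proof of this theorem (Section~\ref{sec:approximation}).
It rests on one invariant and on no earlier result.
The contribution is the proof and not the algorithm, which makes the same decisions as theirs if nodes are visited in the same order (Appendix~\ref{sec:equivalence}).
Independently of this, we give a direct proof of their theorem on facets (Section~\ref{sec:lp}).

\section{Related work}
\label{sec:related-work}

The preordering problem is \textsc{np}-hard \citep{wakabayashi1998} and remains so if all values are $\pm 1$ \citep{weller2012}.
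Approximation, local search and linear relaxations are studied by \citet{irmai2025}, and conditions for partial optimality by \citet{stein2026}.

We know of two earlier proofs of the factor $4$.
The first is by derandomization.
\citet[Section~4.1 and Appendix~A.2]{irmai2025} consider a random directed cut (dicut) of the arcs of positive value.
Following \citet{halperin2001} and \citet{barnoy2012}, they write down its expected value conditioned on a partial assignment of the nodes, calculate how this expectation changes when one more node is assigned, and assign nodes according to the sign of the change.

The second and shorter proof has two stages.
A folklore procedure finds a cut that contains at least half of the edges of the underlying undirected graph, and the better of the two directions across this cut retains at least half of those.
\citet[Theorem~4.2]{chakraborty2018} argue in this way for the maximum transitive subgraph problem.
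They state the result for unit weights and polynomial time, but with the usual greedy cut, their argument extends to arbitrary weights and linear time.

Both ingredients of our proof have precedents.
Discarding the lighter of the entering and leaving arcs of a node is the step by which \citet{berger1990} find large acyclic subgraphs.
There, an arc is decided at the first of its two nodes to be visited, whereas here it must survive at both.
Doubling weights is the device of \citet{erdos1973} for positional games and of \citet{johnson1974} for maximum satisfiability, and it is a well-known form of the method of conditional expectations.

The odd closed walk inequalities are due to \citet{muller1996}, who shows that those of simple cycles define facets of the partial order polytope.
\citet[Section~4.5]{irmai2025} deduce their theorem for the preorder polytope from his.
We use his argument for validity and establish the dimension of the face directly.
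For this, we start from the maximum matchings of the cycle, as is customary for inequalities of this kind \citep[cf.][]{groetschel1990}.
We have not compared this argument with M\"uller's own proof of the facet property and claim no priority for it.

\section{Preordering problem}
\label{sec:problem}

We call the elements of $V$ \emph{nodes} and write $V_2$ for the set of \emph{arcs}, i.e., ordered pairs of distinct nodes.
A set $A \subseteq V_2$ is \emph{feasible} if adding all pairs $ii$ turns it into a preorder.
Equivalently, its characteristic vector $x \in \{0,1\}^{V_2}$ satisfies
\begin{align}
    x_{ij} + x_{j\ell} - x_{i\ell} \leq 1
    \qquad \text{for all pairwise distinct } i,j,\ell \in V \enspace .
    \label{eq:triangle}
\end{align}
In particular, $A$ is feasible if no node is both entered and left by arcs of $A$, for then $x_{ij} + x_{j\ell} \leq 1$.

Let $c(A) = \sum_{ij \in A} c_{ij}$, and let $\opt(c)$ be the maximum of $c(A)$ over all feasible $A$.
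Clearly,
\[
    \opt(c) \leq B(c) := \sum_{ij \in V_2} \max\{c_{ij}, 0\} \enspace .
\]

\section{Algorithms}
\label{sec:algorithms}

In this section, we first prove the approximation theorem and then turn to the inequalities used for computing upper bounds.

\subsection{Linear-time 4-approximation via doubling}
\label{sec:approximation}

\begin{algorithm}[ht]
\caption{Double or nothing}
\label{alg:doubling}
\begin{algorithmic}
    \STATE $w_{ij} := \max\{c_{ij}, 0\}$ for all $ij \in V_2$
    \FOR{each $i \in V$, in any order}
        \STATE $a := \sum_{j \neq i} w_{ji}$ and $b := \sum_{j \neq i} w_{ij}$
        \IF{$a \leq b$}
            \STATE $w_{ji} := 0$ and $w_{ij} := 2w_{ij}$ for all $j \neq i$
        \ELSE
            \STATE $w_{ji} := 2w_{ji}$ and $w_{ij} := 0$ for all $j \neq i$
        \ENDIF
    \ENDFOR
    \STATE \textbf{return} $A := \{ij \in V_2 \mid w_{ij} > 0\}$
\end{algorithmic}
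\end{algorithm}

\begin{theorem}[\citealp{irmai2025}]
\label{thm:approximation}
For any $c \colon V_2 \to \R$, a feasible set $A$ with $c(A) \geq \frac{1}{4} B(c) \geq \frac{1}{4}\opt(c)$ can be computed deterministically in time $\order(|V|^2)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:doubling}, which takes time $\order(|V|)$ per node.
At every node, all entering or all leaving arcs get weight zero, and zero weights stay zero, so $A$ is feasible.
The total weight starts at $B(c)$ and never decreases, as each iteration replaces $a+b$ by $2\max\{a,b\}$.
Every arc of $A$ is doubled exactly twice, once at each of its nodes.
Thus, at the end,
\[
    4\,c(A) = \sum_{ij \in V_2} w_{ij} \geq B(c) \enspace . \qedhere
\]
\end{proof}

For example, let $V = \{0,1,2\}$, let $c_{01} = c_{12} = c_{20} = 1$, and let all other values be $-1$.
Visiting $0$ and then $1$ changes $(w_{01}, w_{12}, w_{20})$ from $(1,1,1)$ to $(2,1,0)$ and then to $(4,0,0)$.
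Visiting $2$ changes nothing, and the output is $A = \{01\}$.

\begin{remark}
The two consequences noted by \citet{irmai2025} follow as well.
Firstly, the transitivity index $\opt(c)/B(c)$ is at least $\frac14$ whenever $B(c) > 0$.
Secondly, $A$ never contains both $ij$ and $ji$, so it is a $4$-approximate solution also to the partial ordering problem.
\end{remark}

\begin{remark}
Compared to derandomization, the proof does without the random experiment, the formula for the conditional expectation and the calculation of its increments.
Compared to the two-stage proof, which is already short, it does without the undirected graph, the lemma on large cuts and the final choice between two candidate solutions.
There, the factor $4$ is the product of two separate estimates.
Here, there is one estimate, and the factor $4$ comes from the identity $w_{ij} = 4c_{ij}$ on $A$.
\end{remark}

\subsection{Linear programming}
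\label{sec:lp}

The \emph{preorder polytope} is the convex hull in $\R^{V_2}$ of the characteristic vectors of all feasible sets.
Its relaxation by \eqref{eq:triangle} and $0 \leq x \leq 1$ is tightened by the following odd closed walk inequalities.

\begin{theorem}[\citealp{irmai2025}]
\label{thm:facet}
For any $k = 2m+1$ with $m \geq 1$ and any injective $v \colon \Z_k \to V$, the inequality
\begin{align}
    \sum_{i \in \Z_k} \left( x_{v_i v_{i+1}} - x_{v_i v_{i+2}} \right) \leq m
    \label{eq:odd-cycle}
\end{align}
defines a facet of the preorder polytope.
\end{theorem}

\begin{proof}
Call $e_i = v_i v_{i+1}$ a \emph{cycle arc} and $f_i = v_i v_{i+2}$ a \emph{chord}.
These $2k$ arcs are pairwise distinct, also for $k=3$.

\textit{Validity}.
Summing $x_{e_i} + x_{e_{i+1}} - x_{f_i} \leq 1$ and $-x_{f_i} \leq 0$ over all $i$ bounds the left-hand side of \eqref{eq:odd-cycle} by $k/2$, and hence by $m$ if $x$ is integral.

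Now identify each arc with its unit vector and each arc set with the sum of its arcs.
Call a feasible set \emph{tight} if it satisfies \eqref{eq:odd-cycle} with equality, and let $L$ be the linear span of the tight sets.
We show that $L$ contains every arc.
Then there are $|V_2|$ linearly independent tight sets, and since the empty set is feasible but not tight, the theorem follows.

\textit{Cycle arcs}.
For each $r \in \Z_k$, the matching $M_r = e_{r+1} + e_{r+3} + \dots + e_{r+2m-1}$ is tight.
With $C = \sum_i e_i$, we have
\begin{align}
    \sum_{r \in \Z_k} M_r = mC
    \qquad \text{and} \qquad
    e_r + M_r + M_{r+1} = C \enspace .
    \label{eq:partition}
\end{align}
Hence, $C \in L$ and $e_r \in L$.

\textit{Chords}.
The set $M_r + e_r + f_r$ is the node-disjoint union of the transitive triangle $\{e_r, e_{r+1}, f_r\}$ and $m-1$ single arcs, so it is feasible.
It has $m+1$ cycle arcs and one chord, so it is tight.
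Hence, $f_r \in L$.

\textit{Other arcs}.
Let $pq$ be any other arc.
At most one cycle arc enters $p$, and at most one leaves $q$.
By the second identity in \eqref{eq:partition}, we can choose $r$ such that neither $M_r$ nor $M_{r+1}$ has an arc entering $p$.
As these two matchings share no arc, one of them, say $M$, also has no arc leaving $q$.
In $M + pq$, no node is both entered and left.
Thus, $M + pq$ is feasible and, like $M$, tight.
Hence, $pq \in L$.
\end{proof}

\begin{remark}
All feasible sets constructed in this proof are antisymmetric.
The proof therefore also yields the theorem of \citet{muller1996} that \eqref{eq:odd-cycle} defines a facet of the polytope of partial orders on $V$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Doubling the heavier side of a node pays for discarding the lighter side, and every arc has two nodes.
These two facts prove the linear-time $4$-approximation for the preordering problem, for arbitrary real values and with respect to the upper bound $B(c)$.
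The facet property of the odd closed walk inequalities of simple cycles follows directly from splitting an odd cycle into one arc and two matchings.

\appendix
\section{Appendix}
\subsection{Relation to the greedy max-dicut algorithm}
\label{sec:equivalence}

This appendix is not needed for either theorem.
It shows that the proof of Theorem~\ref{thm:approximation} also covers Algorithm~1 of \citet{irmai2025}.

Let $c^+_{ij} = \max\{c_{ij}, 0\}$.
Their algorithm starts from $S = \emptyset$ and $g_j = \sum_{\ell \neq j} (c^+_{j\ell} - c^+_{\ell j})$ and repeatedly visits an unvisited node $i$ with maximum $|g_i|$.
If $g_i \geq 0$, it adds $i$ to $S$ and decreases every other $g_j$ by $c^+_{ij} + c^+_{ji}$.
Otherwise, it increases every other $g_j$ by this amount.
It returns the arcs of positive value from $S$ to $V \setminus S$.

Run Algorithm~\ref{alg:doubling} with the same order of nodes.
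We claim that $g_j = \sum_{\ell \neq j} (w_{j\ell} - w_{\ell j})$ for every unvisited node $j$.
This holds initially.
If it holds before the visit of $i$, then $g_i = b - a$, so both algorithms take the same branch.
For any other unvisited node $j$, the arcs $ij$ and $ji$ still have their initial weights.
In the first branch, $w_{ij}$ is doubled and $w_{ji}$ is set to zero, which decreases the sum by $c^+_{ij} + c^+_{ji}$.
In the second branch, the roles are exchanged, and the sum increases by this amount.
The claim follows by induction.

Consequently, an arc $ij$ of positive value survives in Algorithm~\ref{alg:doubling} if and only if $i \in S$ and $j \notin S$, so the two outputs coincide.

\end{document}
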